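\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\A}{\bm{A}}
\newcommand{\C}{\bm{C}}
\newcommand{\DD}{\bm{D}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\OO}{\bm{O}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\UU}{\bm{U}}
\newcommand{\WW}{\bm{W}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\bv}{\bm{b}}
\newcommand{\wv}{\bm{w}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\zetav}{\bm{\zeta}}
\newcommand{\Phiv}{\bm{\Phi}}
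\newcommand{\Psiv}{\bm{\Psi}}
\newcommand{\Thv}{\bm{\Theta}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\MA}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Low rank approximation of covariances]{Low rank approximation of the covariances of regular multidimensional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brillinger's rank $k$ approximation of a stationary time series is optimal in mean square, and Szabados bounded its covariance error uniformly in the lag. We study how far this bound can be improved by other regular processes of rank at most $k$. Consider a complex valued regular time series of rank $r>k$ whose moving average coefficients satisfy $\sum_j j^{1/2}\|\bv(j)\|_F<\infty$. Let $\varepsilon_k(q)$ be the least uniform covariance error, in Frobenius norm, of a moving average of order $q$ driven by $k$ shocks. We prove that $q\,\varepsilon_k(q)^2$ lies asymptotically between $V_k/2$ and $V_k$, where $V_k>0$ is an explicit functional of the eigenvalues of the spectral density. Neither constant can be improved. The limit is exactly $V_k/2$ whenever $r\le5$, and this fails for a process of rank $6$. For state space models with $k$ shocks and $n$ states the optimal order is $n^{-1/2}$. We also find the least mean square error compatible with a vanishing covariance error; it is less than twice Brillinger's.
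\end{abstract}

\maketitle

\section{Introduction}\label{se:intro}

Let $\{\X_t\}_{t\in\ZZ}$ be a centered, weakly stationary time series with values in $\CC^d$ and with covariance function $\C(h)=\E(\X_{t+h}\X_t^*)$. We measure frequency in cycles, so $\omega\in\TT=\RR/\ZZ$, and write $e(x)=e^{2\pi i x}$. A spectral density $\f$ then satisfies $\C(h)=\int_\TT \f(\omega)e(-h\omega)\,d\omega$.

The process is \emph{regular} if its remote past is trivial. By the Wold decomposition, see Rozanov (1967), a regular process of rank $r$ has the form
\begin{equation}\label{eq:MA}
\X_t=\sum_{j=0}^\infty \bv(j)\xiv_{t-j},\qquad \f=\Phiv\Phiv^*,\qquad \Phiv(\omega)=\sum_{j=0}^\infty\bv(j)e(j\omega),
\end{equation}
where $\{\xiv_t\}$ is an orthonormal white noise in $\CC^r$ and the $d\times r$ matrix $\Phiv$ has rank $r$ a.e. Unless stated otherwise, we assume throughout that \eqref{eq:MA} holds, that $1\le k<r$, and that
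\begin{equation}\label{eq:sum}
\sum_{j=0}^\infty (1+j)^{1/2}\|\bv(j)\|_F<\infty,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Every stable VARMA process satisfies \eqref{eq:sum}. The $r$ largest eigenvalues of $\f$ are denoted by $\lambda_1(\omega)\ge\dots\ge\lambda_r(\omega)$; they are continuous functions.

The classical rank $k$ approximation, due to Brillinger (1981, Chapter 9), keeps the $k$ leading eigenvalues and eigenvectors of $\f$. Its mean square error
\[
B_k:=\int_\TT\sum_{j>k}\lambda_j(\omega)\,d\omega
\]
is the smallest possible. Szabados (2022, Corollary 3.2 and Proposition 3.4) proved two further properties of this approximation.
\begin{itemize}
\item[(1)] Its covariance function $\C_k$ satisfies $\sup_h\|\C(h)-\C_k(h)\|\le\int_\TT\lambda_{k+1}\,d\omega$ in spectral norm.
\item[(2)] It is regular, provided that orthonormal eigenvectors of $\f$ can be chosen in the Hardy space $H^\infty$.
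\end{itemize}
For this particular approximation little can be gained in (1). Equality holds for white noise with constant eigenvectors, and the trace of $\C(0)-\C_k(0)$ is always $B_k>0$. One may ask, however, how small the covariance error can be for \emph{other} regular processes of low rank. Put
\[
\dist(\X,\Y):=\sup_{h\in\ZZ}\|\C(h)-\C_{\Y}(h)\|_F .
\]
Let $\MA(k,q)$ be the class of moving averages
\[
\Y_t=\sum_{j=0}^q\wv(j)\zetav_{t-j},\qquad \wv(j)\in\CC^{d\times k},
\]
where $\{\zetav_t\}$ is an orthonormal white noise in $\CC^k$. These processes are regular and have rank at most $k$. Our main object is
\[
\varepsilon_k(q):=\inf\{\dist(\X,\Y):\Y\in\MA(k,q)\}.
\]

Later work on dynamic principal components, such as H\"ormann, Kidzi\'nski, and Hallin (2015), Pe\~na and Yohai (2016), and Gersing (2024), deals with mean square reconstruction and with one-sidedness. Picci and Zhu (2020) approximate a stationary process in a weak sense by deterministic ones. The results closest to our question come from the design of sequences. If $\f=\I_d$ and $k=1$, we are looking for $d$ sequences of length $q+1$ with small aperiodic correlations. Lower bounds of order $q^{-1/2}$ for the largest normalized correlation were given by Welch (1974) and sharpened, for binary sequences, by Levenshtein (1999). G\"unther and Schmidt (2018) constructed pairs of sequences that are asymptotically optimal for a criterion based on sums of squared correlations. We know of no earlier determination of the order of $\varepsilon_k(q)$ for a general spectral density, nor of its constant.

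We prove the following under \eqref{eq:sum}, with no condition on the eigenvectors. For an explicit functional $V_k>0$ of $\lambda_1,\dots,\lambda_r$,
\[
\big(\tfrac12-o(1)\big)\frac{V_k}{q}\le\varepsilon_k(q)^2\le(1+o(1))\frac{V_k}{q}.
\]
The left side is the exact asymptotics for every process of rank $r\le5$ (Theorem \ref{th:main}). This fails for a process of rank $6$, and the constant on the right side is also best possible (Proposition \ref{pr:white}). Autoregressive terms do not improve the order (Proposition \ref{pr:state}). Finally, a covariance error of order $q^{-1/2}$ can be reached together with a mean square error below $2B_k$, and we compute the optimal limit of that error (Theorem \ref{th:mse}).

\section{Approximation of the covariance function}\label{se:cov}

Brillinger's approximation discards the eigenvalues $\lambda_{k+1},\dots,\lambda_r$. A process that imitates the covariances must keep the total variance, so we distribute the discarded mass among the first $k$ eigenvalues, filling the smallest ones first.

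Let $\lambda=(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r\ge0$. There is a unique $\tau=\tau(\lambda)\ge\lambda_k$ such that
\[
\sum_{j\le k}(\tau-\lambda_j)_+=\sum_{j>k}\lambda_j ,
\]
and it depends continuously on $\lambda$. Put $\mu_j=\mu_j(\lambda):=\max(\lambda_j,\tau)$ for $j\le k$. If exactly $\ell$ of the $\lambda_j$ exceed $\tau$, then $\ell<k$ and $\sum_{j>\ell}\lambda_j=(k-\ell)\tau$. Hence, for any real function $\varphi$ on $[0,\infty)$,
\begin{equation}\label{eq:water}
\sum_{j\le r}\lambda_j\,\varphi(\max(\lambda_j,\tau))=\sum_{j\le k}\mu_j\,\varphi(\mu_j).
\end{equation}
Define
\begin{equation}\label{eq:V}
v(\lambda):=\sum_{j\le k}\mu_j^2-\sum_{j\le r}\lambda_j^2=\sum_{j\le r}\lambda_j(\tau-\lambda_j)_+,
\qquad V_k:=\int_\TT v(\lambda(\omega))\,d\omega .
\end{equation}
If $\lambda_{k+1}>0$, then $\tau>\lambda_{k+1}$ and $v(\lambda)>0$. Thus $V_k>0$. For $k=1$ we have $v(\lambda)=\sum_{i\ne j}\lambda_i\lambda_j$.

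This water filling rule is known in finite dimensional problems. It describes the optimal signature sequences of Viswanath and Anantharam (1999), and $v(\lambda)$ is the least variance of an unbiased random rank $k$ approximation of a matrix, see Benzing et al.\ (2019). The next lemma is the linear algebra behind those results.

\begin{lem}\label{le:horn}
Let $\Lam=\diag[\lambda_1,\dots,\lambda_r]$. There is a matrix $\A\in\CC^{r\times k}$ with rows of unit length such that the singular values of $\Lam^{1/2}\A$ are $\mu_1^{1/2},\dots,\mu_k^{1/2}$. It satisfies
\begin{equation}\label{eq:offdiag}
\sum_{i\ne j}|(\A\A^*)_{ij}|^2\lambda_i\lambda_j=v(\lambda).
\end{equation}
\end{lem}
\begin{proof}
The vector $(\mu_1,\dots,\mu_k,0,\dots,0)$ majorizes $\lambda$. By the theorem of Horn (1954), it is therefore the spectrum of a self-adjoint matrix with diagonal $\lambda$. Factor this matrix as $\bm{B}\bm{B}^*$, $\bm{B}\in\CC^{r\times k}$. The $j$th row of $\bm B$ has length $\lambda_j^{1/2}$, so $\bm B=\Lam^{1/2}\A$ for a matrix $\A$ with unit rows. The left side of \eqref{eq:offdiag} equals $\|\bm B\bm B^*\|_F^2-\sum_j\lambda_j^2$.
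\end{proof}

\begin{thm}\label{th:main}
Assume that $\{\X_t\}$ is regular of rank $r$ and satisfies \eqref{eq:sum}. Let $1\le k<r$.
\begin{itemize}
\item[(a)] One has
\[
\frac{V_k}{2}\le\liminf_{q\to\infty}q\,\varepsilon_k(q)^2\le\limsup_{q\to\infty}q\,\varepsilon_k(q)^2\le V_k .
\]
\item[(b)] If $r\le5$, then $\displaystyle\lim_{q\to\infty}q\,\varepsilon_k(q)^2=V_k/2$.
\end{itemize}
\end{thm}

The upper bounds are the main work and are proved in Section \ref{se:construction}. The lower bound combines water filling with the energy count underlying Welch's inequality.

\begin{proof}[Proof of the lower bound]
Fix $\omega$, and let $\Sm$ be obtained from $\f$ by replacing each of its $d$ eigenvalues $x$ by $\max(x,\tau)$. The $k$ largest eigenvalues of $\Sm$ are $\mu_1,\dots,\mu_k$, and $\tr(\f\Sm)=\sum_j\mu_j^2$ by \eqref{eq:water}. If $\g$ is non-negative definite of rank at most $k$, von Neumann's trace inequality gives $2\tr(\g\Sm)\le\|\g\|_F^2+\sum_j\mu_j^2$. This can be rearranged as
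\begin{equation}\label{eq:pointwise}
\|\g-\f\|_F^2\ge v(\lambda)+2\tr\{(\g-\f)(\Sm-\f)\}.
\end{equation}

Let $\Y^{(q)}\in\MA(k,q)$ have spectral density $\g_q$, and let $q\to\infty$ along a sequence on which $q\dist(\X,\Y^{(q)})^2$ is bounded. By Parseval's formula,
\begin{equation}\label{eq:parseval}
\int_\TT\|\g_q-\f\|_F^2\,d\omega\le(2q+1)\dist(\X,\Y^{(q)})^2+\sum_{|h|>q}\|\C(h)\|_F^2 .
\end{equation}
The last sum tends to $0$. Thus $\g_q-\f$ is bounded in $L^2$. Its Fourier coefficients tend to $0$, so it converges weakly to $0$. Since $\Sm-\f\in L^2$, integrating \eqref{eq:pointwise} shows that the left side of \eqref{eq:parseval} is at least $V_k-o(1)$.
\end{proof}

\subsection{Examples}\label{sse:examples}

For a two-dimensional process of full rank satisfying \eqref{eq:sum}, Theorem \ref{th:main} says that
\[
\varepsilon_1(q)\sim\Big(\frac1q\int_\TT\det\f\,d\omega\Big)^{1/2}.
\]
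Szabados (2022, Section 2.2) considers processes $(X^1_t,X^2_t,X^1_t+X^2_t)$, where $\{X^1_t\}$ and $\{X^2_t\}$ are orthogonal and have densities $f^{11}$ and $f^{22}$. There $\lambda_1\lambda_2=3f^{11}f^{22}$. If both components are nonzero, regular, and satisfy \eqref{eq:sum}, then $q\,\varepsilon_1(q)^2\to3\int_\TT f^{11}f^{22}\,d\omega$.

White noise shows that the restriction $r\le5$ and the upper constant in Theorem \ref{th:main} are both needed. The proof weights the lags, in the spirit of Levenshtein (1999). Let $\mathcal K_m(x)=\sum_{|j|<m}(1-|j|/m)e(jx)\ge0$ be the Fej\'er kernel.

\begin{pro}\label{pr:white}
Let $d=r$ and $\f=\I_r$, so that $V_k=r^2/k-r$. For any integer $m\ge1$ and any $0<\alpha<1$,
\begin{equation}\label{eq:fejer}
\liminf_{q\to\infty}q\,\varepsilon_k(q)^2\ge\frac{r^2/k-mr}{\int_{-1}^1\mathcal K_m(\alpha x)\,dx}.
\end{equation}
In particular, the left side is strictly larger than $V_k/2$ if $r\ge6k$. For fixed $k$, its ratio to $V_k$ tends to $1$ as $r\to\infty$.
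\end{pro}
\begin{proof}
It is enough to consider processes $\Y\in\MA(k,q)$ with $\dist(\X,\Y)\to0$ as $q\to\infty$. Let $\g$ be the spectral density of $\Y$. The function
\[
\rho(s):=\int_\TT\tr\{\g(\omega+s)\g(\omega)\}\,d\omega=\sum_{|h|\le q}\|\C_{\Y}(h)\|_F^2\,e(hs)
\]
is non-negative, because $\g$ is non-negative definite. As $\g$ has rank at most $k$, we have $\rho(0)\ge(\tr\C_{\Y}(0))^2/k=r^2/k+o(1)$. On the other hand,
\begin{align*}
\rho(0)&\le\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\rho\Big(\frac{j\alpha}q\Big)=\sum_{|h|\le q}\|\C_{\Y}(h)\|_F^2\,\mathcal K_m\Big(\frac{\alpha h}q\Big)\\
&\le mr+o(1)+q\dist(\X,\Y)^2\Big(\int_{-1}^1\mathcal K_m(\alpha x)\,dx+o(1)\Big).
\end{align*}
This proves \eqref{eq:fejer}.

For $m=2$ and $\alpha=3/4$ the integral is $2-4/(3\pi)$. The bound then exceeds $V_k/2$ exactly when $r/k>1+3\pi/2=5.71\ldots$ For the last claim, note that the integral tends to $1/\alpha$ as $m\to\infty$. Let first $r\to\infty$, then $m\to\infty$, then $\alpha\to1$, and use the upper bound of Theorem \ref{th:main}(a).
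\end{proof}

\subsection{Approximation by state space models}\label{sse:state}

A VARMA process can spread its covariance error over infinitely many lags, so \eqref{eq:parseval} does not apply to it. Let $\tilde\varepsilon_k(n)$ be the infimum of $\dist(\X,\Y)$ over all stationary state space models
\[
\mathbf s_{t+1}=\bm F_1\mathbf s_t+\bm F_2\zetav_t,\qquad \Y_t=\bm F_3\mathbf s_t+\bm F_4\zetav_t,
\]
with state in $\CC^n$ and orthonormal white noise $\zetav_t$ in $\CC^k$.

\begin{pro}\label{pr:state}
Under the assumptions of Theorem \ref{th:main},
\[
0<\liminf_{n\to\infty}n\,\tilde\varepsilon_k(n)^2\le\limsup_{n\to\infty}n\,\tilde\varepsilon_k(n)^2\le kV_k .
\]
\end{pro}
\begin{proof}
A process in $\MA(k,q)$ can be realized with $kq$ states, so the upper bound follows from Theorem \ref{th:main}.

Since $\f$ has rank $r>k$ a.e., there is a $c>0$ such that
\[
\beta:=\int_\TT\#\{j:\lambda_j(\omega)>c\}\,d\omega-k>0 .
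\]
Let $\bm T_L=[\C(i-j)]_{i,j=1}^L$. The block version of Szeg\H o's theorem, see Tilli (1998), states that $L^{-1}\tr\varphi(\bm T_L)\to\int_\TT\tr\varphi(\f)\,d\omega$ for continuous $\varphi$ of compact support. Consequently, at least $(k+\beta-o(1))L$ eigenvalues of $\bm T_L$ exceed $c$.

The vector $(\Y_1,\dots,\Y_L)$ is a linear function of $\mathbf s_1,\zetav_1,\dots,\zetav_L$, so its covariance matrix $\bm T_L^{\Y}$ has rank at most $n+kL$. By the Eckart--Young theorem,
\[
L^2\dist(\X,\Y)^2\ge\|\bm T_L-\bm T_L^{\Y}\|_F^2\ge c^2(\beta L-n-o(L)).
\]
Taking $L=\lceil2n/\beta\rceil$ gives $\liminf n\,\tilde\varepsilon_k(n)^2\ge c^2\beta^2/4$.
\end{proof}

\section{Construction of the approximating processes}\label{se:construction}

Suppose that $\A\in\CC^{r\times k}$ has unit rows and that $\DD=\diag[\theta_1,\dots,\theta_r]$, where the $\theta_j$ are functions of modulus one. The matrix $\DD\A\A^*\DD^*$ has rank at most $k$, and it differs from $\I_r$ only by multiples of the products $\theta_i\overline{\theta}_j$, $i\ne j$. We shall make the Fourier coefficients of these products small.

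To obtain the right constant, the contributions of different pairs $(i,j)$ and of different frequency bands must have the same height and must occupy disjoint sets of lags. We use chirps to control the height and delays to separate the lags.

\subsection{Chirps}

Chirps are a classical source of flat spectra, see e.g.\ Kahane (1980). The following version uses only van der Corput's lemmas and the method of stationary phase, for which we refer to Stein (1993, Chapter VIII).

\begin{lem}\label{le:chirp}
Let $0<\eta<1$.
\begin{itemize}
\item[(a)] There is a real function $\psi\in C^\infty[0,1]$ such that the integrals
\[
\mathcal I_N(y,s):=\int_0^se(N\psi(x)-yx)\,dx
\]
satisfy, for all large real $N$ and uniformly in $y\in\RR$ and $s\in[0,1]$,
\begin{gather*}
|\mathcal I_N(y,1)|\le(1+\eta)N^{-1/2},\qquad \mathcal I_N(y,s)=O(N^{-1/2}),\\
\mathcal I_N(y,s)=O(N^{-1})\quad\text{if}\quad y\notin(0,N).
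\end{gather*}
\item[(b)] For all large integers $m$ there are smooth functions $p_m$ on $\TT$ with $|p_m|=1$ and
\[
\sup_n|\hat p_m(n)|\le(1+2\eta)m^{-1/2},\qquad\sum_{n\notin[0,m)}|\hat p_m(n)|=O(m^{-A})\quad\text{for every }A .
\]
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $\delta>0$ be small. Choose a smooth $\psi''$ with $\psi''\ge1-\delta$ everywhere, $\psi''\ge\delta^{-2}$ on two short intervals at the ends of $[0,1]$, and $\int_0^1\psi''<1$. We can then arrange that $0<\psi'<1$ on $[0,1]$. The two $O$-estimates are van der Corput's second and first derivative tests.

Write $1=\chi_0+\chi+\chi_1$ with smooth non-negative terms, where $\chi$ has compact support in $(0,1)$, and $\chi_0,\chi_1$ are monotone and supported in the two short intervals. By the second derivative test, $\chi_0$ and $\chi_1$ contribute at most $C\delta N^{-1/2}$ to $\mathcal I_N(y,1)$, with an absolute constant $C$.

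Fix a compact interval in $(0,1)$ whose interior contains the support of $\chi$. If $y/N=\psi'(x_0)$ for some $x_0$ in this interval, stationary phase shows that the contribution of $\chi$ has modulus $\chi(x_0)(N\psi''(x_0))^{-1/2}+O(N^{-1})$, uniformly in $x_0$. For all other $y$ it is $O(N^{-1})$. Thus $N^{1/2}|\mathcal I_N(y,1)|\le(1-\delta)^{-1/2}+C\delta+o(1)$, which proves (a).

(b) Extend $\psi$ to $\RR$ by $\psi(x+1)=\psi(x)+\psi(1)-\psi(0)$. Let $\psi_m$ be its convolution with a fixed smooth even mollifier, rescaled to have support in $[-m^{-4/5},m^{-4/5}]$. Put $\varphi(x)=m\psi_m(x)+cx$, where $c\in[0,1)$ makes $\varphi(x+1)-\varphi(x)$ an integer, and let $p_m=e(\varphi)$.

At distance more than $m^{-4/5}$ from the integers we have $\psi_m-\psi=O(m^{-8/5})$. So the distance of $p_m$ from $e(m\psi(x)+cx)$ in $L^1[0,1]$ is $O(m^{-3/5})$, and (a) gives the first estimate.

The values of $\psi_m'$ stay in a fixed compact subset of $(0,1)$. Hence, for large $m$ and $n\notin[0,m)$, we have $|\varphi'-n|\ge c_1(m+|n|)$ with $c_1>0$. Also $\varphi^{(l+1)}=O(m\cdot m^{4l/5})$ for $l\ge0$. Integrating by parts $l$ times over $\TT$ gives $\hat p_m(n)=O(m^{4l/5}(m+|n|)^{-l})$. For $l\ge2$ the sum over these $n$ is $O(m^{1-l/5})$.
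\end{proof}

\subsection{Packing the lags}

Two subsets of $\RR$ \emph{overlap} if their intersection has positive measure. A \emph{tile} is a finite union $F$ of unit intervals with integer endpoints such that, for some periodic set $\Gamma\subset\ZZ$, the translates $z+F$, $z\in\Gamma$, cover $\RR$ without overlapping. Then $\Gamma$ has density $1/|F|$, where $|F|$ is the measure of $F$. Put
\[
\kappa:=\tfrac12\quad\text{if }r\le5,\qquad\kappa:=1\quad\text{if }r\ge6 .
\]

We use two results from combinatorics. The first is the theorem of Pippenger and Spencer (1989), in the form contained in Kahn (1996). Given $m$ and $\delta>0$, there is a $\delta'>0$ such that the following holds for large $\Delta$. If every vertex of an $m$-uniform hypergraph lies in at most $\Delta$ edges and every two vertices lie in at most $\delta'\Delta$ edges, then the edges can be partitioned into at most $(1+\delta)\Delta$ matchings.

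The second is the inequality of McDiarmid (1989). Suppose that a function of at most $n$ independent variables changes by at most $c$ when one variable is changed. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nc^2))$.

\begin{lem}\label{le:packing}
Let $J\ge2$, let $F_{aij}$ be tiles for $1\le a\le J$ and $1\le j<i\le r$, and put $\sigma=2\sum_a\sum_{i>j}|F_{aij}|$. For every $\eta>0$ and all large $M$ there are integers
\[
x_{uaj}\in[0,(1+\eta)\kappa\sigma M],\qquad 1\le u\le M,\quad 1\le a\le J,\quad 1\le j\le r,
\]
such that no two of the sets $\pm(x_{uai}-x_{uaj}+F_{aij})$, indexed by the sign and by $u,a$ and $i>j$, overlap.
\end{lem}
\begin{proof}
We first solve the problem on a circle. Write $\gamma=(a,i,j)$, and let $m$ be the number of these triples. Let $\Gamma_\gamma$ be the periodic set belonging to $F_\gamma$. Fix a small $\delta>0$ and a common period $H\ge2/\delta$ of the sets $\Gamma_\gamma$, so large that every $F_\gamma$ lies in $[-\delta H,\delta H]$.

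Let $P=2nH$, where $n$ is large. The multiples of $H$ divide $\RR/P\ZZ$ into $2n$ half-open blocks. Reflection in $0$ arranges these blocks, up to endpoints, in $n$ pairs. Call a residue $z\in\ZZ_P$ \emph{inner} if its distance from the multiples of $H$ exceeds $\delta H$. The proportion of other residues is at most $3\delta$.

Independently for each pair of blocks, make three independent choices: a label $\gamma$ with probability $2|F_\gamma|/\sigma$, one of the two blocks with probability $1/2$, and a uniform offset $o\in\ZZ_H$. Put into a set $Z_\gamma$ all inner residues $z$ of the chosen block with $z-o\in\Gamma_\gamma$. By construction,
\begin{equation}\label{eq:parking}
\text{no two of the sets $\pm(z+F_\gamma)$, $z\in Z_\gamma$, overlap modulo $P$.}
\end{equation}
An inner residue belongs to $Z_\gamma$ with probability exactly $1/\sigma$, for each $\gamma$.

Consider the $P^s$ arrays $x=(x_{aj})$ over $\ZZ_P$ with $x_{a1}=0$ for all $a$, where $s=J(r-1)$. Put $z_\gamma(x)=x_{ai}-x_{aj}$. For $\gamma\ne\gamma'$, the pair $(z_\gamma(x),z_{\gamma'}(x))$ takes every value in $\ZZ_P^2$ exactly $P^{s-2}$ times. Call $x$ \emph{separated} if the $m$ residues $z_\gamma(x)$ lie in different pairs of blocks. The proportion of arrays that are not separated is at most $m^2/n$.

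Define an $m$-uniform hypergraph on the vertices $(\gamma,z)$, $z\in Z_\gamma$. It has the edge $\{(\gamma,z_\gamma(x))\}_\gamma$ for each separated $x$ such that $z_\gamma(x)\in Z_\gamma$ for all $\gamma$. Different arrays give different edges, and two vertices lie in at most $P^{s-2}$ edges. By independence, the expected number of edges is at least $(1-4m\delta)P^s\sigma^{-m}$ for large $n$.

Condition on the choices made for the pair of blocks containing $z$. The expected degree of $(\gamma,z)$ is then at most $\Delta:=P^{s-1}\sigma^{1-m}$. Changing the choices for one other pair changes this degree by at most $2mHP^{s-2}$. By McDiarmid's inequality, the degree exceeds $(1+\delta)\Delta$ with probability at most $\exp(-cn)$, where $c>0$ does not depend on $n$.

There are at most $mP$ possible vertices and at most $P^s$ edges. Hence, for large $n$, some outcome has all degrees at most $(1+\delta)\Delta$ and at least $(1-5m\delta)P^s\sigma^{-m}$ edges. Since $P^{s-2}=o(\Delta)$, the Pippenger--Spencer theorem gives a matching of size at least
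\begin{equation}\label{eq:matching}
\frac{1-5m\delta}{(1+\delta)^2}\cdot\frac P\sigma .
\end{equation}
Represent the entries of the corresponding arrays by integers in $[0,P)$. By \eqref{eq:parking}, the associated sets do not overlap, even modulo $P$. Given $M$, take the least $n$ for which \eqref{eq:matching} is at least $M$. For small $\delta$ this proves the lemma with $\kappa=1$.

Now let $r\le5$. We use a known perfect difference family and the usual product construction; see Mathon (1987) for these notions. The positive differences within the six blocks
\begin{gather*}
(0,14,26,51,60),\quad(0,15,31,55,59),\quad(0,10,23,52,58),\\
(0,3,36,56,57),\quad(0,7,18,45,50),\quad(0,8,30,47,49)
\end{gather*}
are $1,2,\dots,60$, each occurring once. Index the entries of each block by $\ZZ_5$, reorder them by the $20$ affine bijections of $\ZZ_5$, and add the zero vector. The affine group is sharply $2$-transitive. So we obtain $121$ vectors $y$ such that, for any $i\ne j$, the difference $y_i-y_j$ takes each integer value in $[-60,60]$ once.

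Let $b=121^l$. Form all sums $y^{(0)}+121y^{(1)}+\dots+121^{l-1}y^{(l-1)}$ of these vectors, and subtract from the coordinates of each sum their minimum. For the resulting $b$ vectors $y$, each difference $y_i-y_j$, $i\ne j$, takes every integer value in $[-(b-1)/2,(b-1)/2]$ once. In particular, all coordinates lie in $[0,(b-1)/2]$.

Replace each array $(x_{aj})$ of the matching by the $b$ arrays $(x_{aj}+Py_j)$, using only $r$ coordinates of $y$. Each of our sets has diameter less than $P$ and is replaced by $b$ translates by distinct multiples of $P$. Thus no overlap arises. The number of arrays is multiplied by $b$, and their entries lie in $[0,P(b+1)/2)$. Taking $b$ large and $\delta$ small, and choosing $n$ as before, proves the lemma with $\kappa=1/2$.
\end{proof}

\begin{rem}
Bermond, Kotzig, and Turgeon (1978) showed that perfect difference families with blocks of size at least $6$ do not exist. Proposition \ref{pr:white} shows that the same threshold is present in the approximation problem itself.
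\end{rem}

\subsection{The phase functions}

Call a matrix function on $\TT$ a \emph{Wiener function} if its Fourier coefficients are absolutely summable.

\begin{pro}\label{pr:phases}
Divide $\TT$ into $J\ge2$ equal arcs $I_1,\dots,I_J$. Let $w_{aij}=w_{aji}>0$ be given for $1\le a\le J$ and distinct $i,j\in\{1,\dots,r\}$, and put $\overline w=J^{-1}\sum_a\sum_{i\ne j}w_{aij}$. Let $0<\eta<1/10$. For all large $q$ there are functions $\theta_1,\dots,\theta_r$ of modulus one on $\TT$, depending on $q$, with the following properties.
\begin{itemize}
\item[(a)] Each function $\mathbf 1_{I_a}\theta_j$ is within $o(q^{-1/2})$ in $L^1$ of a trigonometric polynomial with frequencies in $[0,(1-\eta)q]$. These polynomials are bounded uniformly in $q$.
\item[(b)] Let $\G_{aij}$ be Wiener functions, independent of $q$, such that $\|\G_{aij}\|_F^2\le w_{aij}$ on $I_a$. Then
\[
\limsup_{q\to\infty}\;q\,\sup_h\Big\|\sum_a\sum_{i\ne j}\int_{I_a}\G_{aij}\,\theta_i\overline\theta_j\,e(-h\omega)\,d\omega\Big\|_F^2\le(1+c_r\eta)\,\kappa\,\overline w,
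\]
where $c_r$ depends only on $r$.
\end{itemize}
\end{pro}
\begin{proof}
Take $\psi$ and $p_m$ from Lemma \ref{le:chirp}. The value of $c_r$ may change from line to line.

\emph{Step 1: bandwidths proportional to the weights.}
Let $S$ run over the subsets of $\{1,\dots,r\}$ with one or two elements. Say that $S$ \emph{separates} $i$ and $j$ if it contains exactly one of them. There are $2r-2$ such sets. For a large parameter $R$, put $w'_{aij}=w_{aij}/|i-j|$ and
\[
m_{a,\{i,j\}}=\big\lceil R\,(w'_{aij})^{-1/2}\big\rceil,\qquad
m_{a,\{i\}}=\Big\lceil R\prod_{l\ne i}(w'_{ail})^{1/2}\Big\rceil .
\]
In the product over the separating sets, all weights except $w'_{aij}$ cancel. With $R_*=R^{2r-2}$ we get
\begin{equation}\label{eq:cut}
|i-j|\prod_{S\text{ separates }i,j}m_{a,S}=(1+o(1))R_*w_{aij}\qquad(R\to\infty).
\end{equation}
Let $L$ be a common multiple of $r!$ and all the $m_{a,S}$. Assign to the sets $S$ the distinct numbers $L_S=L,L^2,L^3,\dots$, and define
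\[
\pi_{aj}(y):=\prod_{S\ni j}p_{m_{a,S}}(L_Sy),\qquad y\in\TT .
\]

Let $i>j$. In $\pi_{ai}\overline\pi_{aj}$ only the separating sets survive. Expanding each remaining factor into its Fourier series gives
\begin{equation}\label{eq:expand}
\pi_{ai}(y)\overline{\pi_{aj}(y)}=\sum_{\mathbf n}c_{aij}(\mathbf n)\,e(\ell_{ij}(\mathbf n)y),\qquad \ell_{ij}(\mathbf n)=\sum_S\pm n_SL_S .
\end{equation}
Here $\mathbf n=(n_S)$ is an integer vector indexed by the separating sets, and the sign is positive when $i\in S$. Call $\mathbf n$ \emph{principal} if $0\le n_S<m_{a,S}$ for all these $S$. Define
\[
F_{aij}:=\bigcup_{\mathbf n\text{ principal}}\big[\ell_{ij}(\mathbf n),\ \ell_{ij}(\mathbf n)+i-j\big].
\]

After a translation, the left endpoints of the unit intervals in $F_{aij}$ are the integers whose digits in base $L$ are smaller than prescribed divisors of $L$. These divisors are $i-j$ in the lowest position, $m_{a,S}$ in the positions of the separating sets, and $1$ in the other positions. Thus the intervals in the union do not overlap, and $|F_{aij}|$ is the left side of \eqref{eq:cut}. Translating by the integers whose digits are multiples of these divisors, we can partition an interval of length $L\max_SL_S$. So $F_{aij}$ is a tile.

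By Lemma \ref{le:chirp}(b),
\begin{equation}\label{eq:coef}
|c_{aij}(\mathbf n)|\le(1+2\eta)^{2r-2}\Big(\frac{i-j}{|F_{aij}|}\Big)^{1/2}.
\end{equation}
The same lemma gives $\sum_n|\hat p_m(n)|=O(m^{1/2})$, and it follows that the sum of $|c_{aij}(\mathbf n)|$ over the non-principal $\mathbf n$ is $O(R^{-A})$ for every $A$. We now fix $R$ so large that
\begin{gather}
(1+\eta)^{-1}R_*w_{aij}\le|F_{aij}|\le(1+\eta)R_*w_{aij},\label{eq:size}\\
\sum_a\sum_{i>j}w_{aij}^{1/2}\sum_{\mathbf n\text{ not principal}}|c_{aij}(\mathbf n)|\le\eta R_*^{-1/2}.\label{eq:tails}
\end{gather}
Nothing chosen so far depends on $q$. From now on $q\to\infty$, and implied constants may depend on these choices.

\emph{Step 2: definition of the phases.}
Apply Lemma \ref{le:packing} to the tiles $F_{aij}$ with $M=\lfloor q^{1/5}\rfloor$. Put
\[
K=\Big\lfloor\frac{(1-3\eta)q}{(1+\eta)\kappa\sigma M}\Big\rfloor\asymp q^{4/5},\qquad N=\frac K{JM}\asymp q^{3/5}.
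\]
By \eqref{eq:size} we have $\sigma\le(1+\eta)R_*J\overline w$. Hence the number
\[
\Xi:=(JM)^{-1}(R_*N)^{-1/2}=(R_*JMK)^{-1/2}
\]
satisfies
\begin{equation}\label{eq:height}
\limsup_{q\to\infty}q\,\Xi^2\le\frac{(1+\eta)^2}{1-3\eta}\,\kappa\,\overline w .
\end{equation}
Divide $I_a$ into $M$ equal arcs $I_{ua}$, with left endpoints $\omega_{ua}$. For $\omega\in I_{ua}$ define
\begin{equation}\label{eq:theta}
\theta_j(\omega):=e\big((\lceil\eta q\rceil+Kx_{uaj})\omega\big)\;\pi_{aj}(K\omega)\;e\big(jN\psi(JM(\omega-\omega_{ua}))\big).
\end{equation}

\emph{Step 3: proof of (a).}
Let $\theta=\mathbf 1_{I_a}\theta_j$. On each of the $JM$ small arcs we can write $\theta(\omega)=e(y\omega)\beta(\omega)$, where
\[
\eta\le y/q\le1-2\eta+1/q,\qquad \beta^{(l)}=O(K^l)\quad(0\le l\le3).
\]
Fix a smooth function $\chi$, supported in $[0,1-\eta]$ and equal to $1$ on a neighborhood of $[\eta,1-2\eta]$. Let $\check\chi$ be its inverse Fourier transform. The polynomial
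\[
\tilde\theta(\omega):=\sum_n\chi(n/q)\hat\theta(n)e(n\omega)=\int_\RR\theta(\omega-s)\,q\check\chi(qs)\,ds
\]
has the required frequencies and is bounded by $\|\check\chi\|_1$.

Let $\omega$ be at distance $\rho$ from the ends of its small arc. Let $T(s)$ be the Taylor polynomial of degree $2$ of $s\mapsto\beta(\omega-s)$ at $0$. Since $\chi=1$ near $y/q$,
\[
\int_\RR e(y(\omega-s))T(s)\,q\check\chi(qs)\,ds=\theta(\omega).
\]
The difference $\theta(\omega-s)-e(y(\omega-s))T(s)$ is $O(|Ks|^3)$ for $|s|<\rho$, and is $O((1+|qs|)^2)$ for all $s$. As $\check\chi$ decreases rapidly,
\[
|\tilde\theta(\omega)-\theta(\omega)|=O\big((K/q)^3+(1+q\rho)^{-2}\big).
\]
Therefore $\|\tilde\theta-\theta\|_1=O((K/q)^3+M/q)=O(q^{-3/5})$.

\emph{Step 4: proof of (b).}
Assume first that the $\G_{aij}$ are trigonometric polynomials. For $i>j$, formulas \eqref{eq:expand} and \eqref{eq:theta} split the integral over $I_a$ into the terms
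\begin{equation}\label{eq:term}
c_{aij}(\mathbf n)\int_{I_{ua}}\G_{aij}(\omega)\,e\big((i-j)N\psi(JM(\omega-\omega_{ua}))+(\ell K-h)\omega\big)\,d\omega,
\end{equation}
where $\ell=x_{uai}-x_{uaj}+\ell_{ij}(\mathbf n)$. Call the open interval $(\ell,\ell+i-j)$ the \emph{band} of this term. The terms of the reversed pair $(j,i)$ have the conjugate scalar factors, and we assign the reflected bands to them.

Substitute $x=JM(\omega-\omega_{ua})$ in \eqref{eq:term}. This gives the phase of Lemma \ref{le:chirp}(a), with $(i-j)N$ in place of $N$ and with $y=N(h/K-\ell)$. The variation of $\G_{aij}$ on $I_{ua}$ is $O(1/M)$. So integration by parts bounds the norm of \eqref{eq:term} by
\begin{equation}\label{eq:inband}
(1+\eta+o(1))\,\frac{|c_{aij}(\mathbf n)|\,w_{aij}^{1/2}}{JM((i-j)N)^{1/2}},
\end{equation}
uniformly in all indices and in $h$. If $h/K$ is outside the band, it gives the bound $O(|c_{aij}(\mathbf n)|/(MN))$. The reversed terms obey the same bounds.

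Fix $h$, and divide the terms into three groups.
\begin{itemize}
\item The terms whose band does not contain $h/K$. The coefficients $c_{aij}$ are absolutely summable and there are $M$ values of $u$. So these terms contribute $O(1/N)=o(q^{-1/2})$.
\item The principal terms whose band contains $h/K$. By Step 1 and Lemma \ref{le:packing}, the bands of all principal terms, reflected ones included, are disjoint. Thus there is at most one such term. By \eqref{eq:coef}, \eqref{eq:size}, and \eqref{eq:inband}, its norm is at most $(1+c_r\eta+o(1))\,\Xi$.
\item The non-principal terms whose band contains $h/K$. For fixed $a,i,j,\mathbf n$, the bands belonging to different $u$ are disjoint, since they are a common translate of the bands with $\mathbf n=\mathbf 0$. Thus at most one $u$ occurs. By \eqref{eq:tails} and \eqref{eq:inband}, these terms contribute at most $3\eta\,\Xi$ for large $q$.
\end{itemize}
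Together with \eqref{eq:height}, this proves (b) for trigonometric polynomials.

In particular, taking one $\G_{aij}$ constant and the others zero, we obtain
\[
\sup_h\Big|\int_{I_a}\theta_i\overline\theta_j\,e(-h\omega)\,d\omega\Big|\le Cq^{-1/2}.
\]
Hence a change of $\G_{aij}$ by a Wiener function $\G$ changes the sum in (b) by at most $Cq^{-1/2}\sum_n\|\hat\G(n)\|_F$, where $C$ does not depend on $\G$. A Wiener function satisfying the hypothesis of (b) can be approximated in this norm by trigonometric polynomials satisfying the same hypothesis: take a long partial sum and multiply it by a number slightly less than $1$. This proves (b) in general.
\end{proof}

\subsection{The moving average}\label{sse:MA}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
Fix $0<\eta<1/10$. Divide $\TT$ into $J$ equal arcs $I_a$ with midpoints $\omega_a$. Write
\[
\Phiv^*(\omega_a)\Phiv(\omega_a)=\UU_a\Lam_a\UU_a^*,\qquad\Lam_a=\diag[\lambda_1(\omega_a),\dots,\lambda_r(\omega_a)],
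\]
where $\UU_a=[\uu_{a1},\dots,\uu_{ar}]$ is unitary. For the moment, let $\A_a\in\CC^{r\times k}$ be arbitrary matrices with unit rows. Define
\[
\G_{aij}:=(\A_a\A_a^*)_{ij}\,(\Phiv\uu_{ai})(\Phiv\uu_{aj})^*,\qquad w_{aij}:=\eta+\sup_{I_a}\|\G_{aij}\|_F^2 .
\]
By \eqref{eq:sum}, the $\G_{aij}$ are Wiener functions. Since $\Phiv$ is uniformly continuous and $|(\A_a\A_a^*)_{ij}|\le1$, for all large $J$ and every choice of the $\A_a$ we have
\begin{equation}\label{eq:wbar}
\overline w\le\frac1J\sum_a\sum_{i\ne j}|(\A_a\A_a^*)_{ij}|^2\lambda_i(\omega_a)\lambda_j(\omega_a)+2r^2\eta .
\end{equation}

Take the phases of Proposition \ref{pr:phases}, and put
\[
\DD=\diag[\theta_1,\dots,\theta_r],\qquad\Thv=\UU_a\DD\A_a\quad\text{on }I_a .
\]
The diagonal entries of $\A_a\A_a^*$ equal $1$, so
\begin{equation}\label{eq:exact}
\Phiv\Thv\Thv^*\Phiv^*-\f=\sum_{i\ne j}\G_{aij}\theta_i\overline\theta_j\qquad\text{on }I_a .
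\end{equation}
Part (a) of the proposition provides uniformly bounded matrix polynomials $\tilde\Thv$, with frequencies in $[0,(1-\eta)q]$, such that $\|\tilde\Thv-\Thv\|_{L^1}=o(q^{-1/2})$. By \eqref{eq:sum}, the partial sum $\tilde\Phiv=\sum_{j\le\eta q}\bv(j)e(j\omega)$ is uniformly within $o(q^{-1/2})$ of $\Phiv$. Thus $\WW:=\tilde\Phiv\tilde\Thv$ is a $d\times k$ polynomial of degree at most $q$, bounded uniformly in $q$, and
\begin{equation}\label{eq:W}
\|\WW-\Phiv\Thv\|_{L^1}=o(q^{-1/2}).
\end{equation}

Let $\Y\in\MA(k,q)$ have transfer function $\WW$. Its spectral density $\WW\WW^*$ differs from $\Phiv\Thv\Thv^*\Phiv^*$ by $o(q^{-1/2})$ in $L^1$, and hence uniformly in the Fourier coefficients. By \eqref{eq:exact} and part (b) of the proposition,
\begin{equation}\label{eq:final}
\limsup_{q\to\infty}q\dist(\X,\Y)^2\le(1+c_r\eta)\,\kappa\,\overline w .
\end{equation}

Now choose $\A_a$ by Lemma \ref{le:horn}. Then the sum in \eqref{eq:wbar} is the Riemann sum $J^{-1}\sum_av(\lambda(\omega_a))$ of a continuous function. Letting $J\to\infty$ and then $\eta\to0$, we get $\limsup q\,\varepsilon_k(q)^2\le\kappa V_k$. This completes the proof of both parts of the theorem.
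\end{proof}

If no rate is required, neither regularity nor \eqref{eq:sum} is needed.

\begin{cor}\label{co:closure}
For an arbitrary $d$-dimensional weakly stationary time series, $\varepsilon_1(q)\to0$ if and only if $\C(h)\to0$ as $|h|\to\infty$.
\end{cor}
\begin{proof}
Necessity is clear. If $\C(h)\to0$, the covariance functions $(1-|h|/n)_+\C(h)$ converge uniformly to $\C$. Their spectral densities are non-negative definite trigonometric polynomials. By the matrix Fej\'er--Riesz theorem, each of them equals $\Phiv\Phiv^*$ for a $d\times d$ polynomial $\Phiv$. This settles the case $d=1$. For $d\ge2$ apply the preceding construction with $r=d$; it did not use the assumption that $\Phiv$ has full column rank.
\end{proof}

\section{The mean square error}\label{se:mse}

So far only the covariances of $\{\Y_t\}$ have mattered. We now ask how close $\Y_t$ can be to $\X_t$ at the same time. The answer comes from the water filling rule applied to the \emph{squared} eigenvalues. Put
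\[
\nu_j:=\mu_j(\lambda_1^2,\dots,\lambda_r^2)^{1/2}\quad(j\le k),\qquad
D_k:=2\int_\TT\Big(\sum_{j\le r}\lambda_j-\sum_{j\le k}\nu_j\Big)d\omega .
\]
For example, $D_1=2\int_\TT(\tr\f-\|\f\|_F)\,d\omega$.

\begin{thm}\label{th:mse}
Assume that $\{\X_t\}$ is regular of rank $r$ and satisfies \eqref{eq:sum}. Let $1\le k<r$.
\begin{itemize}
\item[(a)] Let each $\Y^{(n)}$ be jointly stationary with $\X$ and have a spectral density of rank at most $k$ a.e. If $\C_{\Y^{(n)}}(h)\to\C(h)$ for every $h$, then
\[
\liminf_{n\to\infty}\E|\X_t-\Y^{(n)}_t|^2\ge D_k .
\]
\item[(b)] There are processes $\Y^{(q)}\in\MA(k,q)$, obtained from $\X$ by two-sided linear filters, such that
\[
\dist(\X,\Y^{(q)})=O(q^{-1/2})\qquad\text{and}\qquad\E|\X_t-\Y^{(q)}_t|^2\to D_k .
\]
\item[(c)] One has $D_k<2B_k$, and the factor $2$ is best possible.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $\g_n$ be the spectral density of $\Y^{(n)}$, and put $\bm Z_n=\f^{1/2}\g_n\f^{1/2}$. The joint spectral measure is non-negative definite. So the cross spectral density exists and has the form $\f^{1/2}\bm K\g_n^{1/2}$ with a contraction $\bm K$. Hence
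\begin{equation}\label{eq:bures}
\E|\X_t-\Y^{(n)}_t|^2\ge\int_\TT\big(\tr\f+\tr\g_n-2\tr\bm Z_n^{1/2}\big)\,d\omega .
\end{equation}

Let $\delta>0$ and $s=\tau(\lambda_1^2,\dots,\lambda_r^2)^{1/2}$. Let $\Sm$ be obtained from $\f$ by replacing each eigenvalue $x$ by $\max(x,s)+\delta$. This is a continuous, positive definite matrix function that commutes with $\f$. If $\bm P_n$ is the orthogonal projection onto the range of $\bm Z_n$, which has dimension at most $k$, then
\begin{align*}
2\tr\bm Z_n^{1/2}=2\tr\big(\Sm^{-1/2}\bm Z_n^{1/2}\bm P_n\Sm^{1/2}\big)
&\le\tr(\bm Z_n\Sm^{-1})+\tr(\bm P_n\Sm)\\
&\le\tr(\g_n\f\Sm^{-1})+\sum_{j\le k}\nu_j+k\delta .
\end{align*}
The measures $\g_n\,d\omega$ have bounded mass and their Fourier coefficients converge, so they converge weakly to $\f\,d\omega$. Also, $\tr(\f^2\Sm^{-1})\le\sum_j\nu_j$. This follows from \eqref{eq:water} for the squared eigenvalues, with $\varphi(x)=x^{-1/2}$ and $\varphi(0)=0$. Consequently,
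\[
\limsup_{n\to\infty}\int_\TT2\tr\bm Z_n^{1/2}\,d\omega\le2\int_\TT\sum_{j\le k}\nu_j\,d\omega+k\delta .
\]
Insert this in \eqref{eq:bures} and let $\delta\to0$.

(b) Repeat the construction of Subsection \ref{sse:MA}, but obtain $\A_a$ by applying Lemma \ref{le:horn} to $\Lam_a^2$. Then $\Lam_a\A_a$ has singular values $\nu_j(\omega_a)$. Its polar decomposition gives a matrix $\OO_a\in\CC^{r\times k}$ with
\[
\OO_a^*\OO_a=\I_k,\qquad\tr(\OO_a^*\Lam_a\A_a)=\sum_{j\le k}\nu_j(\omega_a).
\]
Put $\Psiv=(\UU_a\DD\OO_a)^*$ on $I_a$. Since $\Psiv\Psiv^*=\I_k$, the filter with transfer function $\Psiv$ turns $\{\xiv_t\}$ into an orthonormal white noise $\{\zetav_t\}$ in $\CC^k$. Use this noise to drive the moving average $\Y$ with transfer function $\WW$. As $\Phiv$ has rank $r$ a.e., $\{\xiv_t\}$ is obtained from $\{\X_t\}$ by a linear filter, and so is $\{\Y_t\}$.

By \eqref{eq:W} and uniform boundedness,
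\[
\E|\X_t-\Y_t|^2=\int_\TT\|\Phiv-\WW\Psiv\|_F^2\,d\omega=\int_\TT\|\Phiv(\I_r-\Thv\Psiv)\|_F^2\,d\omega+o(1).
\]
The spectral norm of $\I_r-\Thv\Psiv$ is at most $1+\sqrt r$. Hence, if $J$ is large, replacing $\Phiv$ by $\Phiv(\omega_a)$ on $I_a$ changes the last integral by at most $\eta$, for all $q$. Since $\DD$ is unitary and commutes with $\Lam_a$, the integrand then becomes
\[
\|\Lam_a^{1/2}(\I_r-\A_a\OO_a^*)\|_F^2=2\sum_{j\le r}\lambda_j(\omega_a)-2\sum_{j\le k}\nu_j(\omega_a).
\]
Thus $\limsup_q\E|\X_t-\Y_t|^2\le D_k+2\eta$ for large $J$.

By \eqref{eq:wbar} and \eqref{eq:final}, the same processes satisfy
\[
\limsup_{q\to\infty}q\dist(\X,\Y)^2\le(1+c_r)\big(\max_\omega(\tr\f)^2+r^2\big),
\]
and this bound does not depend on $\eta$ or $J$. Let $\eta$ tend to $0$ sufficiently slowly as $q\to\infty$. The resulting sequence has covariance error $O(q^{-1/2})$ and mean square error at most $D_k+o(1)$. By (a), the latter converges to $D_k$.

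(c) We have $\nu_j\ge\lambda_j$ for $j\le k$, and $\sum_{j\le k}\nu_j^2=\sum_{j\le r}\lambda_j^2$. Since $\lambda_{k+1}>0$ a.e., it follows that $\sum_{j\le k}\nu_j>\sum_{j\le k}\lambda_j$ a.e. Therefore $D_k<2B_k$. For the white noise with $r=k+1$ and $\f=\diag[1,\dots,1,\delta]$, $0<\delta<1$, we have $B_k=\delta$ and $\nu_j=(1+\delta^2/k)^{1/2}$. Hence $D_k=2\delta-O(\delta^2)$ as $\delta\to0$.
\end{proof}

\begin{rem}
A factor $2$ of the same kind occurs in Blau and Michaeli (2018), where an estimator is required to have the same distribution as its target. Their estimator samples from a posterior distribution, which uses additional randomness. In Theorem \ref{th:mse}(b) the approximation is a linear transform of $\{\X_t\}$, and it is regular and of rank at most $k$.
\end{rem}

\begin{rem}
The orders $q^{-1/2}$ and $n^{-1/2}$ hold in the spectral norm as well, since the two matrix norms differ by a factor of at most $\sqrt d$. The constants in Theorem \ref{th:main} refer to the Frobenius norm and to complex coefficients. For $r\ge6$ we have not determined whether $q\,\varepsilon_k(q)^2$ always converges, nor what its limit would be.
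\end{rem}

\end{document}
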